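\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CCT}{\mathrm{CCT}}

\begin{document}

\title{\bf A Short Proof of the Tail Approximation for the Cauchy Combination Test under Pairwise Tail Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy combination test (CCT) merges dependent $p$-values into one statistic, which is then referred to the standard Cauchy distribution. Long, Li, Zhang and Li (2023) justified this calibration in the tail for uniform $p$-values whose pairwise joint tails are negligible, when the number of $p$-values is fixed or grows slowly with the threshold. We give a short proof that covers both cases. Splitting the rejection region according to which summand is largest reduces the theorem to two elementary implications, and no inclusion--exclusion is needed. As in the original proof, the tail conditions are imposed on all ordered pairs; an example shows that one order is not enough. The argument also gives an explicit error bound when the pairwise densities are bounded.
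\end{abstract}

\section{Introduction}

Many studies produce $m$ $p$-values $p_1,\dots,p_m$ from the same data and call for a single test of the global null hypothesis. The classical rules of \citet{Fisher} and \citet{Tippett} are easy to calibrate under independence, but their null distributions change when the $p$-values are dependent. \citet{LiuXie} addressed this difficulty with the statistic
$$\CCT=\sum_{i=1}^m X_i,\qquad X_i=\omega_i\tan\big((0.5-p_i)\pi\big)=\omega_i\cot(\pi p_i),$$
where $\omega_1,\dots,\omega_m$ are nonnegative constants with sum one. Write $\bar F(t)=\arctan(1/t)/\pi$, $t>0$, for the standard Cauchy tail probability. For pairwise normal test statistics, with further conditions if $m$ diverges, they proved that under the null hypothesis
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}\frac{P(\CCT>t)}{\bar F(t)}=1 .
\end{equation}
The main theorem of \citet{Long} replaces normality by conditions on the joint tails of pairs of $p$-values. It is their Theorem~1 for fixed $m$ and their Theorem~3 for divergent $m$.

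Relation \eqref{eq:tail} is an instance of the principle that a heavy-tailed sum becomes large through a single summand. For fixed $m$, the theorem follows from a general result of \citet[Theorem~3.1]{ChenYuen}, which \citet{Gui} applied to combination tests. \citet{YangXue} treat more general transformations and approximately uniform $p$-values, for fixed or divergent $m$, with weights of order $1/m$ and a different pairwise condition. \citet[Lemma~C.4]{ZhaoZhuang} obtain a remainder term for a fixed number of Gaussian statistics.

The proof of \citet{Long} divides $\{\CCT>t\}$ according to whether some summand exceeds a level slightly above $t$. It bounds four kinds of error terms, and is then repeated for divergent $m$. The shortest earlier argument that we know is the standard one for heavy-tailed sums, written out, for example, in the proofs of Theorems~3.1 and~3.2 of \citet{YuenYin}. It uses one decomposition for the upper bound and another for the lower bound. Both arguments work with overlapping events, one for each large summand. They therefore need the second-order Bonferroni inequality and an estimate of the overlaps.

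Here we divide $\{\CCT>t\}$ by the \emph{index} of the largest summand instead of its size. The pieces are disjoint, so their probabilities add exactly. Apart from the events that the assumptions declare negligible, the $i$-th piece lies between $\{X_i>(1+\delta)t\}$ and $\{X_i>(1-\delta)t\}$, where $\delta$ is small. Summing over $i$ proves the theorem. The partition itself is not new: it underlies the simulation method of \citet{AK} for independent heavy-tailed sums. The levels $(1\pm\delta)t$, and the observation that some summand must exceed $t/m$, come from the earlier proofs. Our contribution is to combine these so that one decomposition gives both bounds, for every $m$ and all weights.

Section~2 states the results and Section~3 discusses them. The complete proofs, which rely on none of the cited results, are in the Supplementary Materials at the end.

\section{Main Results}

Throughout, each $p_i$ is uniform on $[0,1]$, and we discard the null event that some $p_i$ equals $0$ or $1$. For $t>0$, $0<\delta<1$ and $i\ne j$, define
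\begin{align*}
U_{ij}&=\Big\{p_i<\frac{\omega_i m}{\pi t},\ \ p_j<\frac{\omega_j m}{\pi\delta t}\Big\},\\
V_{ij}&=\Big\{p_i<\frac{\omega_i m}{\pi(1+\delta)t},\ \ 1-p_j<\frac{\omega_j m}{\pi\delta t}\Big\}.
\end{align*}
These are the two events in the assumptions of \citet{Long}. On the first, two large summands may reinforce each other, and on the second they may cancel.

\subsection{Tail approximation for fixed $m$}

\begin{enumerate}
\item[(D1)] There are numbers $\delta=\delta_t\in(0,1)$ with $\delta_t\to0$ such that, for all $i\neq j$,
$$P(U_{ij})+P(V_{ij})=o(1/t)\qquad\text{as } t\to\infty.$$
\end{enumerate}

\begin{theorem}[Long et al., 2023, Theorem 1]\label{th1}
Let $m$ and the weights be fixed. If the $p_i$ are uniform on $[0,1]$ and satisfy {\rm(D1)}, then \eqref{eq:tail} holds.
\end{theorem}

\citet{Long} display their assumptions for $i<j$, but their proofs apply them to all $i\ne j$. The latter reading is needed for the theorem to be true. To see this, take $m=2$, $\omega_1=\omega_2=1/2$, a uniform $p_1$, and
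$$p_2=\begin{cases}p_1+1/2,& p_1<1/2,\\ 1-p_1,& p_1\ge 1/2.\end{cases}$$
Then $p_2$ is uniform. With $\delta_t=t^{-1/2}$ and $t\ge4$, both $U_{12}$ and $V_{12}$ are empty, because $p_1<1/4$ forces $1/2<p_2<3/4$. However, $\CCT=\cot(2\pi p_1)$ if $p_1<1/2$ and $\CCT=0$ otherwise, so $P(\CCT>t)=\bar F(t)/2$ for every $t>0$.

\subsection{Tail approximation for divergent $m$}

Now $m$, the weights and the joint distribution of the $p$-values may all depend on $t$.

\begin{enumerate}
\item[(D2)] There are a constant $\gamma\in(0,1]$ and numbers $\delta=\delta_t\in(0,1)$ with $\delta_t\to0$ such that
$$\max_{i\ne j}\big\{P(U_{ij})+P(V_{ij})\big\}=o(t^{-1-\gamma})\qquad\text{as } t\to\infty.$$
\end{enumerate}

\begin{theorem}[Long et al., 2023, Theorem 3]\label{th2}
If the $p_i$ are uniform on $[0,1]$ and satisfy {\rm(D2)}, and $m=O(t^{\gamma/2})$, then \eqref{eq:tail} holds.
\end{theorem}

The original statements assume slightly more, namely $\delta_t t\to\infty$ in both theorems and $m=o(t^{\gamma/2})$ in the second. Our proof uses neither.

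\subsection{Rate of the approximation}

Both theorems follow from one inequality that holds at every $t>0$, Lemma~\ref{le1} below. It therefore also gives information on the rate in \eqref{eq:tail}, a question raised by \citet{Long}.

\begin{corollary}\label{co1}
Suppose that the $p_i$ are uniform on $[0,1]$ and that every pair $(p_i,p_j)$, $i\ne j$, has a joint density bounded by $c$. Then, for any weights and all $t\ge4m^2$,
$$\big|\pi t\,P(\CCT>t)-1\big|\le\frac{(2+c)\,m}{\sqrt t}.$$
\end{corollary}

For example, the Farlie--Gumbel--Morgenstern copula has density $1+\theta(1-2u)(1-2v)\le2$, where $|\theta|\le1$. If every pair has a copula of this form, then \eqref{eq:tail} holds whenever $m=o(\sqrt t)$.

\section{Discussion}

Assigning each rejection to its largest summand means that no outcome is counted twice, so there are no overlaps to correct for. It also removes the separate treatment of outcomes in which the sum is large although no summand is close to $t$. The marginal tails enter only through bounds that are linear in the weights. Hence there are no Taylor remainders to control uniformly in $m$, and the divergent case costs only a count of the pairs.

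We have treated the tail approximation only. The verification of the assumptions for six copula families and the power comparison in \citet{Long} are separate results, which we do not reprove. We also do not claim that the rate in Corollary~\ref{co1} is optimal.

\section*{Supplementary Materials}

\subsection*{Technical Details}

\begin{lemma}\label{le1}
Let $p_1,\dots,p_m$ be uniform on $[0,1]$, with any joint distribution. Let $t>0$, $0<\delta<1$ and $R=\sum_{i}\sum_{j\ne i}\{P(U_{ij})+P(V_{ij})\}$. Then
\begin{equation}\label{eq:bound}
\bar F\big((1+\delta)t\big)-R\ \le\ P(\CCT>t)\ \le\ \frac{1}{\pi(1-\delta)t}+R .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le1}]
For $x>0$, put $q_i(x)=\arctan(\omega_i/x)/\pi$. Then $X_i>x$ means $p_i<q_i(x)$, and $X_i<-x$ means $1-p_i<q_i(x)$. Since $\arctan$ is concave on $[0,\infty)$, with value $0$ and slope $1$ at the origin,
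\begin{equation}\label{eq:marg}
\omega_i\bar F(x)\le q_i(x)\le\frac{\omega_i}{\pi x}.
\end{equation}
In particular,
$$\Big\{X_i>\frac tm,\ X_j>\frac{\delta t}m\Big\}\subseteq U_{ij},\qquad
\Big\{X_i>\frac{(1+\delta)t}m,\ X_j<-\frac{\delta t}m\Big\}\subseteq V_{ij}.$$

Let $K$ be the first index at which $X_1,\dots,X_m$ attain their maximum. Outside the event $B_i=\bigcup_{j\ne i}(U_{ij}\cup V_{ij})$, we have
$$X_i>(1+\delta)t\quad\Longrightarrow\quad \CCT>t\ \text{ and }\ K=i\quad\Longrightarrow\quad X_i>(1-\delta)t .$$
Indeed, the left statement forces $|X_j|\le\delta t/m$ for all $j\ne i$, which gives the middle one. The middle statement forces $X_i\ge\CCT/m>t/m$, hence $X_j\le\delta t/m$ for all $j\ne i$, which gives the right one. Taking probabilities,
$$q_i\big((1+\delta)t\big)-P(B_i)\ \le\ P(\CCT>t,\ K=i)\ \le\ q_i\big((1-\delta)t\big)+P(B_i).$$
Sum over $i$. The middle terms add up to $P(\CCT>t)$, and \eqref{eq:bound} follows from \eqref{eq:marg}, $\sum_i\omega_i=1$ and $\sum_iP(B_i)\le R$.
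\end{proof}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
Take $\delta=\delta_t$ in Lemma~\ref{le1}. In Theorem~\ref{th1}, $R$ is a sum of a fixed number of terms that are $o(1/t)$. In Theorem~\ref{th2}, $R\le m^2\,o(t^{-1-\gamma})=o(1/t)$. Since $\delta_t\to0$ and $\bar F(x)\sim1/(\pi x)$ as $x\to\infty$, both bounds in \eqref{eq:bound} are asymptotic to $\bar F(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
Take $\delta=m/\sqrt t$, so that $1/t\le\delta\le1/2$. Each of $U_{ij}$ and $V_{ij}$ confines $(p_i,p_j)$ to a rectangle of area at most $\omega_i\omega_jm^2/(\pi^2\delta t^2)$. Hence
$$\pi tR\le\frac{2cm^2}{\pi\delta t}=\frac{2c\delta}{\pi}\le c\delta .$$
For $x>0$ we have $\pi\bar F(x)=\int_x^\infty(1+s^2)^{-1}ds\ge\int_x^\infty(1+s)^{-2}ds=1/(1+x)$, so
$$\pi t\,\bar F\big((1+\delta)t\big)\ge\frac1{1+\delta+1/t}\ge1-2\delta .$$
Also $1/(1-\delta)\le1+2\delta$. Multiplying \eqref{eq:bound} by $\pi t$ gives the claim.
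\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen and Kroese(2006)]{AK}
Asmussen, S., and Kroese, D. P. (2006). Improved algorithms for rare event simulation with heavy tails. \emph{Advances in Applied Probability}, 38, 545--558.

\bibitem[Chen and Yuen(2009)]{ChenYuen}
Chen, Y., and Yuen, K. C. (2009). Sums of pairwise quasi-asymptotically independent random variables with consistent variation. \emph{Stochastic Models}, 25, 76--89.

\bibitem[Fisher(1932)]{Fisher}
Fisher, R. A. (1932). \emph{Statistical Methods for Research Workers}, 4th ed. Edinburgh: Oliver and Boyd.

\bibitem[Gui et~al.(2025)]{Gui}
Gui, L., Jiang, Y., and Wang, J. (2025). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

\bibitem[Liu and Xie(2020)]{LiuXie}
Liu, Y., and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{Journal of the American Statistical Association}, 115, 393--402.

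\bibitem[Long et~al.(2023)]{Long}
Long, M., Li, Z., Zhang, W., and Li, Q. (2023). The Cauchy combination test under arbitrary dependence structures. \emph{The American Statistician}, 77, 134--142. arXiv:2107.06040.

\bibitem[Tippett(1931)]{Tippett}
Tippett, L. H. C. (1931). \emph{The Methods of Statistics}. London: Williams and Norgate.

\bibitem[Yang and Xue(2026)]{YangXue}
Yang, H., and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

\bibitem[Yuen and Yin(2011)]{YuenYin}
Yuen, K. C., and Yin, C. (2011). Asymptotic results for tail probabilities of sums of dependent heavy-tailed random variables. arXiv:1101.4056.

\bibitem[Zhao and Zhuang(2026)]{ZhaoZhuang}
Zhao, P., and Zhuang, D. (2026). Cauchy-aggregated ridge tests for high-dimensional factor pricing models. arXiv:2610.06112.

\end{thebibliography}

\end{document}
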